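# Boundary flux and differentiability of Dirichlet data for BV-minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study scalar Dirichlet problems for coercive convex integrals of linear growth with a continuous recession function, on bounded Lipschitz domains in dimension $n\ge2$. The boundary flux of a dual solution is confined to an interval, and the datum is attained wherever the flux lies in the interior of this interval. We show that the datum is also forced to be regular there. At almost every boundary point, either the flux is extremal or the datum is approximately Hölder continuous of every order less than one. On $\mathrm C^2$ domains, and for autonomous integrands at bounded distance from the Euclidean norm, the second alternative improves to approximate differentiability. Under the general hypotheses this improvement fails. As a consequence, for every domain and every integrand in the general class, the data with more than one generalized minimizer are dense for the uniform distance.

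MSC (2020): 49N15, 49N60 (primary); 26B30, 49Q05 (secondary)

**Contents.** 1 Introduction · 2 Statement of the results · 3 Preliminaries · 4 Calibrated functions and blow-up · 5 The Hölder alternative · 6 A boundary measure and the differentiability alternative · 7 Two constructions

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge 2$, be a bounded Lipschitz domain with outer unit normal $\nu$. Let $f\colon\Omega\times\mathbb R^n\to\mathbb R$ be lower semicontinuous and convex in its second variable. We always assume that
$$\lambda|z|-L\le f(x,z)\le L(1+|z|)\tag{Lin}$$
with positive constants $\lambda$ and $L$, and that
$$f^\infty(x,z):=\lim_{\tilde x\to x,\ \tilde z\to z,\ t\searrow0}tf(\tilde x,\tilde z/t)\quad\text{exists for all }(x,z)\in\overline\Omega\times\mathbb R^n.\tag{Con}$$
Given a datum $u_0\in\mathrm L^1(\partial\Omega)$, a *generalized minimizer* is a solution of the problem to minimize
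$$\int_\Omega f(\cdot,\nabla w)\,dx+f^\infty(\cdot,\mathrm D^sw)(\Omega)+\int_{\partial\Omega}f^\infty(\cdot,(u_0-w)\nu)\,d\mathscr H^{n-1}\tag{P}$$
among real-valued $w\in\mathrm{BV}(\Omega)$. A *dual solution* maximizes
$$\int_{\partial\Omega}u_0\,\sigma_\nu\,d\mathscr H^{n-1}-\int_\Omega f^*(\cdot,\sigma)\,dx\tag{P*}$$
among bounded divergence-free vector fields $\sigma$. Here $f^*$ is the convex conjugate in $z$, and the *flux* $\sigma_\nu\in\mathrm L^\infty(\partial\Omega)$ is the weak normal trace of $\sigma$.

Beck & Schmidt describe the solutions of both problems with the help of Anzellotti's pairing $[\![\sigma\cdot\mathrm Dw]\!]$, which we regard as a measure on the open set $\Omega$. In the present setting, [5, Theorems 1.1 and 2.1, Section 3.2, Corollary 7.3] read as follows.

**Theorem 1.1** (extremality relations, [5])**.** *Both* (P) *and* (P\*) *have solutions. Admissible $u$ and $\sigma$ solve the respective problems if and only if*
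$$\sigma\in\partial_zf(\cdot,\nabla u)\ \text{ a.e.}\quad\text{and}\quad[\![\sigma\cdot\mathrm Du]\!]^s=f^\infty(\cdot,\mathrm D^su)\qquad\text{in }\Omega,\tag{1.1}$$
$$(u_0-u)\,\sigma_\nu=f^\infty(\cdot,(u_0-u)\nu)\qquad\text{a.e. on }\partial\Omega.\tag{1.2}$$
*Every dual solution satisfies, for all $w\in\mathrm{BV}(\Omega)$,*
$$[\![\sigma\cdot\mathrm Dw]\!]\le f^\infty(\cdot,\mathrm Dw)\ \text{ in }\Omega,\qquad-f^\infty(\cdot,-\nu)\le\sigma_\nu\le f^\infty(\cdot,\nu)\ \text{ a.e. on }\partial\Omega.\tag{1.3}$$

The pairing of [5] extends to $\overline\Omega$. We have written out its boundary part, which is $(u_0-w)\sigma_\nu\mathscr H^{n-1}$.

A dual solution thus splits the boundary into the *slack set*
$$S(\sigma):=\{x\in\partial\Omega:\ -f^\infty(x,-\nu(x))<\sigma_\nu(x)<f^\infty(x,\nu(x))\}$$
and its complement, where we call the flux *saturated*. By (1.2), every generalized minimizer attains the datum a.e. on $S(\sigma)$. We ask: **which functions can occur as the datum on the slack set?**

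Attainment alone says little about this, since the minimal surface equation on a ball is solvable for all continuous data. We show that slack is much more restrictive. It yields almost one derivative of the datum in general, and a full approximate derivative for minimal graphs over $\mathrm C^2$ domains.

## 2 Statement of the results

For $\alpha\in(0,1]$, we call $u_0$ *countably $\alpha$-Hölder* on $S\subset\partial\Omega$ if there are $\alpha$-Hölder functions $h_1,h_2,\dots$ on $\mathbb R^n$ such that the sets $\{u_0=h_j\}$ cover $\mathscr H^{n-1}$-almost all of $S$. At density points of these sets one gets
$$\operatorname*{ap\,lim\,sup}_{\partial\Omega\ni y\to x}\frac{|u_0(y)-u_0(x)|}{|y-x|^\alpha}<\infty ,$$
so this bound holds for a.e. $x\in S$. For $\alpha=1$, Rademacher's theorem also gives approximate differentiability of $u_0$ along $\partial\Omega$ at a.e. point of $S$.

All statements are made under the standing assumptions of Section 1. The first one needs neither differentiability nor strict convexity of $f$.

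**Theorem 2.1** (saturation or Hölder regularity)**.** *Let $u_0\in\mathrm L^1(\partial\Omega)$ and let $\sigma$ be a dual solution. Then $u_0$ is countably $\alpha$-Hölder on $S(\sigma)$ for every $\alpha\in(0,1)$.*

The exponent $\alpha=1$ cannot be included, even for a smooth planar domain and an integrand which is smooth and strictly convex in $z$; see Example 7.2. We reach the endpoint under the hypothesis
$$f\text{ is independent of }x\quad\text{and}\quad\sup_{z\in\mathbb R^n}\big|f(z)-|z|\big|<\infty.\tag{Asy}$$
It covers $f(z)=(1+|z|^p)^{1/p}$ for all $p\ge1$, and hence the area and the total variation.

**Theorem 2.2** (saturation or differentiability)**.** *Let $\partial\Omega$ be of class $\mathrm C^2$ and assume* (Asy)*. Let $u_0\in\mathrm L^1(\partial\Omega)$ and let $\sigma$ be a dual solution. Then $u_0$ is countably Lipschitz on $S(\sigma)$. In particular, at a.e. $x\in\partial\Omega$, either $|\sigma_\nu(x)|=1$ or $u_0$ is approximately differentiable at $x$.*

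No higher order is possible. For $f(z)=|z|$ on a ball, $\sigma\equiv e_1$ is a dual solution whenever $u_0$ is a non-decreasing function of $x_1$, and its slack set has full measure.

The corollaries use a function $W\in\mathrm C^{0,\beta}(\partial\Omega)$, for an arbitrary fixed $\beta\in(0,1)$, which is not Hölder continuous of any order $\alpha>\beta$ on any set of positive measure. It is constructed in Lemma 7.1 and does not depend on $f$.

**Corollary 2.3** (saturation is typical)**.** *Let $u_0\in\mathrm L^1(\partial\Omega)$. For all but countably many $t\in\mathbb R$, every dual solution for the datum $u_0+tW$ has saturated flux a.e. on $\partial\Omega$.*

*Proof.* For each exceptional $t$, choose a dual solution whose slack set $S_t$ has positive measure. Fix $\alpha\in(\beta,1)$. For $t\ne t'$, Theorem 2.1 shows that $(t-t')W$ is countably $\alpha$-Hölder on $S_t\cap S_{t'}$, so this intersection is a null set. Since $\mathscr H^{n-1}(\partial\Omega)<\infty$, there are only countably many such $t$. ∎

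**Corollary 2.4** (non-uniqueness for every domain and integrand)**.** *For every $u_0\in\mathrm L^1(\partial\Omega)$ and $\varepsilon>0$, there are a datum $\tilde u_0$ with $\|\tilde u_0-u_0\|_{\mathrm L^\infty(\partial\Omega)}\le2\varepsilon$ and a function $u\in\mathrm{BV}(\Omega)$ such that $u+c$ is a generalized minimizer for $\tilde u_0$ for every $c\in[-\varepsilon,\varepsilon]$.*

*Proof.* Choose a non-exceptional $t$ with $|tW|\le\varepsilon$, and solutions $u,\sigma$ for the datum $u_1:=u_0+tW$. Put $s:=\operatorname{sign}\sigma_\nu$. Since the flux is saturated, (1.2) says precisely that $s(u_1-u)\ge0$. For $\tilde u_0:=u_1+\varepsilon s$ and $|c|\le\varepsilon$ we obtain $s(\tilde u_0-u-c)\ge0$. Hence $u+c$ and $\sigma$ satisfy (1.1) and (1.2) with datum $\tilde u_0$. ∎

**Corollary 2.5** (minimal graphs with rough data are vertical)**.** *Let $\partial\Omega$ be $\mathrm C^2$ and $f(z)=\sqrt{1+|z|^2}$. Suppose that $u_0\in \mathrm L^1(\partial\Omega)$ is approximately differentiable only on a null set. Then every generalized minimizer $u$ satisfies*
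$$\lim_{t\searrow0}\int_{\partial\Omega}\Big|\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}\big(y-t\nu(y)\big)-s(y)\nu(y)\Big|^2d\mathscr H^{n-1}(y)=0$$
*for some measurable $s\colon\partial\Omega\to\{-1,1\}$.*

*Proof.* The function $u$ is smooth in $\Omega$ by [11], and $\sigma=\nabla u/\sqrt{1+|\nabla u|^2}$ by (1.1). Theorem 2.2 gives $s:=\sigma_\nu\in\{-1,1\}$ a.e. Put $\sigma^t(y):=\sigma(y-t\nu(y))$. The divergence theorem on inner parallel sets shows that $\sigma^t\cdot\nu\to s$ weakly-$*$ in $\mathrm L^\infty(\partial\Omega)$. Now integrate $|\sigma^t-s\nu|^2\le2-2s\,\sigma^t\cdot\nu$. ∎

For instance, the classical minimal graph over a ball with the Hölder continuous boundary values $W$ is tangent, in this sense, to the boundary cylinder.

**Earlier work.** For the area integrand, Miranda [13] proved uniqueness for continuous data on Lipschitz domains, so $\tilde u_0$ in Corollary 2.4 cannot in general be chosen continuous. Santi [15] and Baldo & Modica [4] gave particular examples of non-uniqueness for the area. Corollary 2.4 produces this phenomenon near every datum, for all $\Omega$ and $f$ in our class. Hence the additive constant in [5, Corollary 2.5] reflects a general feature of scalar linear growth problems. Recent work concerns sufficient conditions for attainment and uniqueness, as in Meyer [12] and Bildhauer & Fuchs [6], or regularity of the trace for regular data, as in De Lellis, De Philippis & Figalli [7]. We are not aware of an earlier result that derives regularity of an arbitrary datum from slack in the flux.

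For the area, $\sigma_\nu$ is the cosine of a contact angle, and the closest methods come from capillarity. De Philippis & Maggi [10] and De Masi, Edelen, Gasparetto & Li [9] study contact sets for regular, non-degenerate contact angles. Two of our ingredients have counterparts in [10]: absorbing a constant angle into the anisotropy, and bounding the size of the contact line. The boundary measure of Section 6 adapts a device from varifold theory; see Allard [1] and De Masi [8]. Measuring oscillation by quantiles goes back to John and Strömberg [16].

The difficulty here is that $S(\sigma)$ is merely measurable. Its complement may be dense, and there the angle degenerates and the datum is arbitrary. We therefore blow up *truncations* of $u$ at density points of $S(\sigma)$. Theorem 2.1 follows by counting the small balls met by a typical level set. For Theorem 2.2 we show that the oscillation is controlled at every small scale wherever one finite measure on $\partial\Omega$ has finite upper density.

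## 3 Preliminaries

### 3.1 Notation and standard facts

We write $\Omega_r(x):=\Omega\cap\mathrm B_r(x)$, $|A|:=\mathscr L^n(A)$, and $P(A,U)$ for the perimeter of $A$ in $U$. A set is *$r$-separated* if distinct points have distance at least $r$. For $x\in\partial\Omega$ and $r\le1$ we have $|\Omega_r(x)|\ge c_\Omega r^n$, and $\mathscr H^{n-1}(\partial\Omega\cap\mathrm B_r(x))$ is comparable to $r^{n-1}$. The upper bound holds for all $r$. In particular, for $r\le 1$ an $r$-separated subset of $\partial\Omega$ has at most $Cr^{1-n}$ points.

If $g\ge0$ is Borel and positively $1$-homogeneous in $z$, we put $g(\cdot,\mu):=g(\cdot,\frac{d\mu}{d|\mu|})|\mu|$. The coarea formula (see [2] for BV theory) gives
$$g(\cdot,\mathrm Dw)=\int_{\mathbb R}g(\cdot,\mathrm D\mathbb 1_{\{w>t\}})\,dt.\tag{3.1}$$
For bounded divergence-free $\sigma$, $w\in\mathrm{BV}(\Omega)$ and $\varphi\in\mathrm C^1_{\rm cpt}(\mathbb R^n)$, Anzellotti's Gauss–Green formula [3] states
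$$\int_\Omega\varphi\,d[\![\sigma\cdot\mathrm Dw]\!]=\int_{\partial\Omega}\varphi w\sigma_\nu\,d\mathscr H^{n-1}-\int_\Omega w\,\sigma\cdot\nabla\varphi\,dx.\tag{3.2}$$
The absolutely continuous part of the pairing is $(\sigma\cdot\nabla w)\mathscr L^n$.

By (Lin) and (Con), $f^\infty$ is continuous, sublinear in $z$, and satisfies $\lambda|z|\le f^\infty\le L|z|$. Compactness of $\overline\Omega\times\partial\mathrm B_1$ gives, for every $\varepsilon>0$,
$$|f(x,z)-f^\infty(x,z)|\le\varepsilon|z|+C_\varepsilon.\tag{3.3}$$

### 3.2 Truncations

Until the end of Section 6, we fix a generalized minimizer $u$ and a dual solution $\sigma$. Since $u=u_0$ a.e. on $S(\sigma)$, it suffices to prove both theorems for the trace of $u$. For $a<b$ we put $u^{a,b}:=\min\{\max\{u,a\},b\}$.

**Lemma 3.1** (truncations are almost calibrated)**.** *For $v=u^{a,b}$, every $\varepsilon>0$ and every ball $\mathrm B_r(x)$,*
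$$0\le f^\infty(\cdot,\mathrm Dv)-[\![\sigma\cdot\mathrm Dv]\!]\le\varepsilon|\mathrm Dv|+C_\varepsilon\mathscr L^n,\tag{3.4}$$
$$|\mathrm Dv|(\Omega_r(x))\le C\big((b-a)r^{n-1}+r^n\big).\tag{3.5}$$
*The constants do not depend on $a,b,x,r$.*

*Proof.* The measure $\Delta_w:=f^\infty(\cdot,\mathrm Dw)-[\![\sigma\cdot\mathrm Dw]\!]$ is non-negative by (1.3), and (3.1) gives $\Delta_u=\Delta_v+\Delta_{u-v}$. By (1.1), $\Delta_u$ is absolutely continuous, hence so is $\Delta_v$. Almost everywhere, either $\nabla v=0$, or $\nabla v=\nabla u$ and then $\sigma\cdot\nabla v\ge f(\cdot,\nabla v)-f(\cdot,0)$. Thus (3.3) implies (3.4).

For (3.5), take $\varepsilon=\lambda/2$ and apply (3.2) to $v-a$, with a cut-off function between $\mathrm B_r(x)$ and $\mathrm B_{2r}(x)$. ∎

## 4 Calibrated functions and blow-up

Fix $\kappa\in(0,1)$; from now on constants may depend on it. Let $H:=\{(y',y_n):y_n>0\}$ and
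$$Z(h,R):=\{y:\ |y'|<R,\ 0<y_n<h\}.$$
We write $\mathrm D'$ for the derivative in $y'$. Let $\Phi$ be a sublinear function with $\kappa\lambda|z|\le\Phi(z)\le2L|z|$.

**Definition 4.1** (calibrated function)**.** A function $v\colon H\to[0,1]$, of bounded variation on bounded subsets of $H$, is *calibrated* if there is $\xi\in\mathrm L^\infty(H,\mathbb R^n)$ such that, a.e., $\xi\cdot z\le\Phi(z)$ for all $z$, and
$$\int_H\xi\cdot\nabla\varphi\,dy=0,\qquad\int_H\varphi\,d\Phi(\mathrm Dv)=-\int_Hv\,\xi\cdot\nabla\varphi\,dy\qquad\text{for all }\varphi\in\mathrm C^1_{\rm cpt}(\mathbb R^n).\tag{4.1}$$

The test functions need not vanish on $\partial H$. The bound on $\xi$ and the first identity in (4.1) imply
$$-\int_Hw\,\xi\cdot\nabla\varphi\,dy\le\int_H\varphi\,d\Phi(\mathrm Dw)\qquad\text{for }\varphi\ge0\tag{4.2}$$
and all bounded $w$ of bounded variation on bounded subsets of $H$. For $w$ smooth up to $\partial H$, one tests with $\varphi w$. The general case follows by one-sided mollification and Jensen's inequality.

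Taking $\varphi=1$ on a large ball, we see that a calibrated $v$ minimizes $\Phi(\mathrm D\,\cdot\,)$ under perturbations with bounded support, with no constraint on $\partial H$.

**Lemma 4.2** (properties of calibrated functions)**.** *Let $v$ be calibrated. With constants $C,c_0>0$ depending only on $n,\kappa,\lambda,L$, the following hold.*

(a) *$|\mathrm Dv|(H\cap\mathrm B_R)\le CR^{n-1}$ and $|\mathrm Dv|(\mathrm B_R\cap\{0<y_n<h\})\le ChR^{n-2}$ for all $h,R>0$.*

(b) *For a.e. $s\in(0,1)$, the characteristic function of $E=\{v>s\}$ is calibrated. For such $s$, if $y\in\partial H$ and $|E\cap\mathrm B_\rho(y)|>0$, then $|E\cap\mathrm B_{\rho+t}(y)|\ge c_0t^n$ for all $t>0$. The same implication holds for $H\setminus E$.*

(c) *If there is $K$ such that $|\mathrm D'v|(Z(h,R))\le K\frac hR|\mathrm Dv|(Z(2h,2R))$ for all $0<h\le R$, then $v$ is constant.*

*Proof.* (a) The first bound follows from (4.1) with a cut-off function. For the second, we may assume by scaling that $R=1$, and by the first bound that $h$ is small.

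Choose $\eta\in\mathrm C^\infty_{\rm cpt}(\mathrm B_3,[0,1])$ with $\eta=1$ on $\mathrm B_2$. The diffeomorphism $\Psi(y):=y+h\eta(y)e_n$ maps $H$ into $H\setminus\Sigma$, where $\Sigma:=\mathrm B_1\cap\{0<y_n<h\}$. Minimality and a change of variables give
$$\Phi(\mathrm Dv)(H\cap\mathrm B_3)\le\Phi(\mathrm D(v\circ\Psi))(H\cap\mathrm B_3)\le\Phi(\mathrm Dv)\big((H\cap\mathrm B_3)\setminus\Sigma\big)+Ch|\mathrm Dv|(H\cap\mathrm B_3).$$
Hence $|\mathrm Dv|(\Sigma)\le Ch$.

(b) For $w=\mathbb 1_{\{v>s\}}$, the difference of the two sides of (4.2) defines a non-negative measure on $\mathbb R^n$. By the coarea formula and (4.1), its integral over $s\in(0,1)$ vanishes. This proves the first claim.

Put $V(\rho):=|E\cap\mathrm B_\rho(y)|$. Radial test functions in (4.1) give $P(E,H\cap\mathrm B_\rho(y))\le CV'(\rho)$ for a.e. $\rho$. The isoperimetric inequality in $H$ then yields $V^{1-1/n}\le CV'$, and we integrate. The complement is calibrated by $-\xi$ with respect to $z\mapsto\Phi(-z)$, so the same argument applies to it.

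(c) Put $m(h,R):=|\mathrm Dv|(Z(h,R))$. By slicing, there is $s\in(h,2h)$ such that both traces of $v$ on $\{y_n=s\}$ equal a function $\bar v(y')$ with
$$|\mathrm D'\bar v|(\{|y'|<2R\})\le\tfrac2h|\mathrm D'v|(Z(2h,2R)).$$
Let $\psi(y')$ be a cut-off function between the radii $R$ and $2R$. The competitor $w:=v+\psi(\bar v-v)\mathbb 1_{\{y_n<s\}}$ has no jump on $\{y_n=s\}$. Below this plane,
$$\mathrm Dw=(1-\psi)\mathrm Dv+\psi\,\mathrm D\bar v+(\bar v-v)\nabla\psi\,\mathscr L^n.$$
Moreover $\int_{Z(s,2R)}|\bar v-v|\,dy\le2h\,m(2h,2R)$. Minimality, sublinearity of $\Phi$ and the hypothesis now give, for $h\le R$,
$$m(h,R)\le C|\mathrm D'v|(Z(2h,2R))+C\tfrac hR\,m(2h,2R)\le C(1+K)\tfrac hR\,m(4h,4R).$$
Fix $\theta\in(0,1)$ with $C(1+K)\theta\le4^{-n}$. Iteration and (a) yield $m(\theta R,R)\le4^{-nj}C(4^jR)^{n-1}$ for all $j$. Thus $m(\theta R,R)=0$ for all $R$, and the sets $Z(\theta R,R)$ exhaust $H$. ∎

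Let $S_\kappa$ be the set of $x\in\partial\Omega$ with the following properties:

- $\partial\Omega$ has a tangent plane at $x$ with outer normal $\nu(x)$, and $x$ is a Lebesgue point of $\nu$ and $\sigma_\nu$;
- $r^{-n}\int_{\Omega_r(x)}|u-u(x)|\,dy\to0$ as $r\searrow0$, where $u(x)$ is the trace;
- $-(1-\kappa)f^\infty(x,-\nu(x))\le\sigma_\nu(x)\le(1-\kappa)f^\infty(x,\nu(x))$.

The first two hold a.e., so the sets $S_{1/j}$ cover almost all of $S(\sigma)$.

Fix $x\in S_\kappa$ and rotate coordinates so that $\nu(x)=-e_n$. The function $(1-\kappa)f^\infty(x,\cdot)$ is the support function of a convex body. By the third property, this body contains a vector $\tau$ with $\tau\cdot\nu(x)=\sigma_\nu(x)$. Then
$$\Phi(z):=f^\infty(x,z)-\tau\cdot z$$
satisfies $\kappa\lambda|z|\le\Phi(z)\le2L|z|$. This is the only use of slack in the regularity argument.

**Lemma 4.3** (blow-up of truncations)**.** *Let $x\in S_\kappa$, $r_k\to0$, and let $\ell_k:=b_k-a_k$ satisfy $\ell_k/r_k\to\infty$. On $\Omega^k:=(\Omega-x)/r_k$ define*
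$$v_k(y):=\ell_k^{-1}\big(u^{a_k,b_k}(x+r_ky)-a_k\big).$$
*Along a subsequence, $v_k\mathbb 1_{\Omega^k}\to v\mathbb 1_H$ in $\mathrm L^1_{\rm loc}(\mathbb R^n)$ with a calibrated $v$. Moreover, $\Phi(\mathrm Dv_k)\llcorner\Omega^k\to\Phi(\mathrm Dv)\llcorner H$ locally weakly-$*$ on $\mathbb R^n$.*

*Proof.* Each compact subset of $H$ eventually lies in $\Omega^k$, and each compact subset of $\mathbb R^n\setminus\overline H$ eventually misses $\overline{\Omega^k}$. By (3.5), $|\mathrm Dv_k|(\Omega^k\cap\mathrm B_R)$ is bounded for each $R$. This gives the limit $v$.

We may also assume that $\xi_k:=(\sigma(x+r_k\cdot)-\tau)\mathbb 1_{\Omega^k}$ converges weakly-$*$ to a field $\xi$, which vanishes outside $H$. From (1.3) with linear $w$ and the continuity of $f^\infty$, we get $\xi\cdot z\le\Phi(z)$.

The normal trace of $\xi_k$ is $(\sigma_\nu-\tau\cdot\nu)(x+r_k\cdot)$. Its norm in $\mathrm L^1(\partial\Omega^k\cap\mathrm B_R)$ tends to $0$ by the Lebesgue point property. Hence (3.2) with $w=1$ gives the first identity in (4.1).

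After rescaling, the right-hand side of (3.4) becomes $\varepsilon|\mathrm Dv_k|+C_\varepsilon(r_k/\ell_k)\mathscr L^n$. Together with the continuity of $f^\infty$, this shows that $\Phi(\mathrm Dv_k)-[\![\xi_k\cdot\mathrm Dv_k]\!]$ tends to $0$ in total variation on $\Omega^k\cap\mathrm B_R$. Since $0\le v_k\le1$, (3.2) and (4.2) give, for $\varphi\ge0$,
$$\lim_{k\to\infty}\int_{\Omega^k}\varphi\,d\Phi(\mathrm Dv_k)=-\int_Hv\,\xi\cdot\nabla\varphi\,dy\le\int_H\varphi\,d\Phi(\mathrm Dv).$$
Lower semicontinuity on relatively compact open subsets of $H$ forces equality. This proves the remaining claims. ∎

## 5 The Hölder alternative

Put $\delta:=2^{-n-1}\min\{c_\Omega,c_0\}$. For $x\in\partial\Omega$ and $r\le1$ define the compact interval
$$I(x,r):=\big\{t\in\mathbb R:\ |\{u\ge t\}\cap\Omega_r(x)|\ge\delta r^n\ \text{ and }\ |\{u\le t\}\cap\Omega_r(x)|\ge\delta r^n\big\},$$
and let $\omega(x,r)$ be its length. Let $\operatorname{med}(y,\rho)$ be a median of $u$ on $\Omega_\rho(y)$. By the choice of $\delta$,
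$$\operatorname{med}(y,\rho)\in I(x,r)\qquad\text{if }y\in\partial\Omega,\ \rho\ge r/2,\ \mathrm B_\rho(y)\subset\mathrm B_r(x).\tag{5.1}$$

**Lemma 5.1** (from oscillation to regularity)**.** *Let $\alpha\in(0,1]$. If $\limsup_{r\searrow0}r^{-\alpha}\omega(x,r)<\infty$ for a.e. $x\in S_\kappa$, then the trace of $u$ is countably $\alpha$-Hölder on $S_\kappa$.*

*Proof.* Let $D_j$ consist of those $x\in S_\kappa$ with $\omega(x,r)\le jr^\alpha$ for all $r\le1/j$. For such $x$ and $r$, (5.1) gives $|\operatorname{med}(x,r)-\operatorname{med}(x,r/2)|\le jr^\alpha$. The medians converge to $u(x)$, so $|u(x)-\operatorname{med}(x,r)|\le Cjr^\alpha$.

If $x,y\in D_j$ and $r:=|x-y|\le1/(2j)$, then $\operatorname{med}(x,r)$ and $\operatorname{med}(y,r)$ both lie in $I(x,2r)$. Hence $|u(x)-u(y)|\le Cj|x-y|^\alpha$. Split $D_j$ into finitely many pieces of small diameter, and extend $u$ from each piece to an $\alpha$-Hölder function on $\mathbb R^n$. ∎

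The next lemma says that a level which is relevant in a small ball is nearly relevant in a larger one. It also says that each level is relevant in only about $\theta^{2-n}$ of the $\theta^{1-n}$ small balls.

**Lemma 5.2** (counting levels)**.** *There is $C_0=C_0(n,\kappa,\lambda,L)\ge2$ with the following property. For all $x\in S_\kappa$ and $\theta\in(0,\frac14]$, there is an integer $M\ge4$ such that, for all $r\le1/M$:*

(i) *$I(y,\rho)\subset I(x,4r)+[-Mr,Mr]$ whenever $y\in\partial\Omega\cap\mathrm B_r(x)$ and $\theta r\le\rho\le r$;*

(ii) *if $Y\subset\partial\Omega\cap\mathrm B_r(x)$ is $\theta r$-separated and $t\in\mathbb R$, then $[t-Mr,t+Mr]\subset I(y,4\theta r)$ holds for at most $C_0\theta^{2-n}$ points $y\in Y$.*

*Proof.* Both assertions persist when $M$ increases, so we treat them separately.

Suppose that (i) fails for every $M=k$, with $r_k\le1/k$, $y_k$ and $\rho_k$. Assume first that, along a subsequence,
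$$\max I(y_k,\rho_k)>b_k:=a_k+kr_k,\qquad a_k:=\max I(x,4r_k).$$
The functions of Lemma 4.3 then satisfy
$$|\{v_k=1\}\cap\mathrm B_2|\ge\delta\theta^n,\qquad|\{v_k>0\}\cap\mathrm B_4|\le\delta4^n.$$
Both inequalities pass to the limit $v$. By the first one and Lemma 4.2(b), $|\{v>s\}\cap\mathrm B_4|\ge c_02^n>\delta4^n$ for a.e. $s\in(0,1)$. This contradicts the second one. Failure at the lower endpoint is excluded in the same way, using the complements of the superlevel sets.

Suppose that (ii) fails for every $M=k$, with $r_k\le 1/k$ and $t_k$. Apply Lemma 4.3 with $a_k=t_k-kr_k$ and $b_k=t_k+kr_k$. Along a subsequence, the number $J>C_0\theta^{2-n}$ of offending points is constant, and their rescalings converge to $\theta$-separated points $y^1,\dots,y^J\in\partial H\cap\overline{\mathrm B_1}$. Both $\{v=0\}$ and $\{v=1\}$ have positive measure in each $H\cap\mathrm B_{4\theta}(y^i)$.

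Take a calibrated superlevel set $E$. Lemma 4.2(b) and the relative isoperimetric inequality in a half-ball give $P(E,H\cap\mathrm B_{5\theta}(y^i))\ge c\,\theta^{n-1}$. These balls have bounded overlap, so Lemma 4.2(a) yields
$$J\theta^{n-1}\le CP(E,\mathrm B_3\cap\{0<y_n<5\theta\})\le C\theta.$$
The last constant depends only on $n,\kappa,\lambda,L$. Choosing $C_0$ larger than it gives a contradiction. ∎

*Proof of Theorem 2.1.* Fix $\alpha<1$ and $\kappa$, and choose $\theta\le\frac14$ with $C_0\theta^{1-\alpha}<1$. For an integer $M\ge4$, let $G$ be the set of $x\in S_\kappa$ for which Lemma 5.2 holds with this $M$. These countably many sets cover $S_\kappa$. By Lemma 5.1, it suffices to prove $\omega(y,\rho)=O(\rho^\alpha)$ for all $y\in G$ outside a null set.

Let $x\in G$, and let $r$ and $Y$ be as in (ii). If $[t-Mr,t+Mr]\subset I(y,4\theta r)$ for some $y\in Y$, then $t\in I(x,4r)$ by (i). Integrating (ii) in $t$ therefore gives
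$$\sum_{y\in Y}\big(\omega(y,4\theta r)-2Mr\big)_+\le C_0\theta^{2-n}\omega(x,4r).\tag{5.2}$$

Put $r_j:=\theta^j/M$. Choose maximal $r_j$-separated sets $N_j\subset G$, and define
$$A_j:=r_j^{n-2}\sum_{x\in N_j}\omega(x,4r_j).$$
The balls $\mathrm B_{r_j}(x)$, $x\in N_j$, cover $G$. We sum (5.2) over $x\in N_j$, with $Y=N_{j+1}\cap\mathrm B_{r_j}(x)$, and use $\#N_{j+1}\le Cr_{j+1}^{1-n}$. This gives
$$A_{j+1}\le C_0A_j+CM/\theta.$$
Hence $A_j\le C'C_0^j$, with $C'$ independent of $j$.

Let $U_j$ be the union of the sets $\partial\Omega\cap\mathrm B_{r_j}(x)$ over those $x\in N_j$ with $\omega(x,4r_j)>r_j^\alpha$. Then
$$\mathscr H^{n-1}(U_j)\le Cr_j^{1-\alpha}A_j\le C''(C_0\theta^{1-\alpha})^j,$$
which is summable. So every $y\in G$ outside a null set lies in only finitely many $U_j$. For such $y$, large $j$ and $\rho\in[r_{j+1},r_j]$, apply (i) with a point $x\in N_j\cap\mathrm B_{r_j}(y)$. It gives $\omega(y,\rho)\le r_j^\alpha+2Mr_j=O(\rho^\alpha)$. ∎

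## 6 A boundary measure and the differentiability alternative

In this section $\partial\Omega$ is $\mathrm C^2$ and (Asy) holds. After adding a constant to $f$ and enlarging $L$, we have $f(0)=0$ and $|f(z)-|z||\le L$. By convexity, $f$ is $1$-Lipschitz.

Let $d$ be the signed distance from $\partial\Omega$, positive in $\Omega$. It is $\mathrm C^2$ on $\{|d|\le d_0\}$ for some $d_0>0$. There we put
$$e:=\nabla d,\qquad z^{\rm tan}:=z-(z\cdot e)e,\qquad q(\cdot,z):=|z^{\rm tan}|^2/|z|,\qquad q_w:=q(\cdot,\mathrm Dw),$$
with $q(\cdot,0)=0$. By (3.1), $q_v\le q_u$ for every truncation $v$ of $u$.

**Lemma 6.1** (normal variations of a truncation)**.** *Let either $v=u^{a,b}$ and $A=\{a<u<b\}$, or $v=u$ and $A=\Omega$. Let $U\subset\Omega$ be open, and let $\zeta\in\mathrm C^1_{\rm cpt}(U\cap\{d<d_0\})$ satisfy $|\zeta|\le1$. Suppose that*
$$\nabla\zeta=(s_+-s_-)e+Y,\qquad|Y|^2\le s_-s_0,$$
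*with bounded Borel functions $s_+,s_-,s_0\ge0$ on $\{0<d<d_0\}$. Then, with integrals over this set and $C=C(\Omega,L)$,*
$$\int s_-\,dq_v\le C\Big[\int s_+\,dq_v+\int(s_++s_-)\,dx+\int s_0\,d|\mathrm Dv|+|\mathrm Dv|(U)+P(A,U)\Big].$$

*Proof.* We may assume $P(A,U)<\infty$. Put $\mathcal F[w]:=\int_\Omega f(\nabla w)\,dx+|\mathrm D^sw|(\Omega)$. For small $\varepsilon>0$ let $\Psi_\varepsilon:=\mathrm{id}+\varepsilon\zeta e$ and $v_\varepsilon:=v\circ\Psi_\varepsilon^{-1}$. We compare $u$ with $u-v+v_\varepsilon$, which has the same trace.

We have $\nabla v=\mathbb 1_A\nabla u$. With $f(0)=0$ and (3.1), this gives $\mathcal F[u]=\mathcal F[v]+\mathcal F[u-v]$. Moreover $f(z+\tilde z)\le f(z)+f(\tilde z)+3L$, and the constant is not needed if $z$ or $\tilde z$ vanishes. Therefore
$$0\le\mathcal F[u-v+v_\varepsilon]-\mathcal F[u]\le\mathcal F[v_\varepsilon]-\mathcal F[v]+3L|\Psi_\varepsilon(A)\setminus A|.$$
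For smooth $w$ and small $\varepsilon$, the fundamental theorem of calculus gives $\int_U|w\circ\Psi_\varepsilon-w|\,dx\le2\varepsilon\int_U|\nabla w|\,dx$. Approximating $\mathbb 1_A$, we get $|\Psi_\varepsilon(A)\setminus A|\le C\varepsilon P(A,U)$. Hence
$$\frac{d}{d\varepsilon}\Big|_{0+}\mathcal F[v_\varepsilon]\ge-CP(A,U).\tag{6.1}$$

We compute this derivative by a change of variables and dominated convergence. At a point with $z=\nabla v$, the right derivative of $\det(\nabla\Psi_\varepsilon)f((\nabla\Psi_\varepsilon)^{-T}z)$ equals
$$T\cdot\nabla\zeta+\zeta\big(f(z)\Delta d-p\cdot\nabla^2d\,z\big),\qquad T:=f(z)e-(z\cdot e)p,$$
for some $p\in\partial f(z)$. The second summand is at most $C|z|\mathbb 1_U$.

To estimate $T$, let $z\ne0$ and abbreviate $q=q(\cdot,z)$. From $|p|\le1$ and $p\cdot z\ge f(z)\ge|z|-L$ we obtain $\big|p-z/|z|\big|^2\le2L/|z|$. Consequently,
$$T\cdot e\ge|z|-|z\cdot e|-L\ge\tfrac12q-L,\qquad T\cdot e\le p^{\rm tan}\cdot z^{\rm tan}\le q+\sqrt{2Lq}\le2q+L.$$
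In addition, $|T\cdot e|\le2|z|$ and $|T^{\rm tan}|\le\sqrt{q|z|}+\sqrt{2L|z|}$. Together these give $|T|^2\le C(q+1)|z|$. By Young's inequality,
$$T\cdot\nabla\zeta\le2s_+q-\tfrac14s_-q+C(s_++s_-)+Cs_0|z|.$$
This also holds for $z=0$, where $T=0$.

For the singular part, the same computation applies with $f$ replaced by $|\cdot|$ and $p=z=d\mathrm D^sv/d|\mathrm D^sv|$. There $\frac12q\le T\cdot e\le 2q$ and $|T|^2\le Cq|z|$, so the term $C(s_++s_-)$ is absent. Integrating both bounds and using (6.1) proves the lemma. ∎

**Proposition 6.2** (one measure controls all truncations)**.** *There is a finite measure $\mu\ge0$ on $\partial\Omega$ with the following property. Let $x\in\partial\Omega$, $\psi\in\mathrm C^1_{\rm cpt}(\mathrm B_\rho(x),[0,1])$, $0<h<d_0$ and $\gamma:=(1-d/h)_+$. Then, for $v=u^{a,b}$ and $A=\{a<u<b\}$,*
$$\begin{aligned}\frac1h\int_\Omega\gamma\psi^2\,dq_v\le{}&Ch\int_\Omega\gamma|\nabla\psi|^2\,d|\mathrm Dv|\\&+C\Big[\mu(\mathrm B_\rho(x))+\rho^{n-1}+|\mathrm Dv|(\Omega_\rho(x))+P(A,\Omega_\rho(x))\Big],\end{aligned}\tag{6.2}$$
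*where $C=C(\Omega,L)$.*

*Proof.* Let $\eta$ be smooth and non-decreasing, with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. For small $t>0$ set
$$\mu_t:=t^{-1}\eta'(d/t)\,(q_u+\mathscr L^n).$$
Let $\chi$ be smooth and non-increasing, equal to $1$ near $0$ and to $0$ on $[d_0/2,\infty)$. Apply Lemma 6.1 to $u$, with
$$U=\Omega,\quad\zeta=-\eta(d/t)\chi(d),\quad s_-=t^{-1}\eta'(d/t),\quad s_+=|\chi'(d)|,\quad s_0=0.$$
It shows that $\mu_t(\Omega)$ stays bounded as $t\searrow0$. Let $\mu$ be a weak-$*$ limit along a null sequence. It is supported in $\partial\Omega$.

Now apply the lemma to $v$, with $U=\Omega_\rho(x)$ and $\zeta=\eta(d/t)\gamma^2\psi^2$. Here $Y=2\eta(d/t)\gamma^2\psi\nabla\psi$, and we may take
$$s_+=t^{-1}\eta'(d/t)\gamma^2\psi^2,\qquad s_-=\tfrac2h\eta(d/t)\gamma\psi^2,\qquad s_0=2h\gamma|\nabla\psi|^2.$$
Since $q_v\le q_u$, the terms containing $s_+$ are bounded by $\int\psi^2d\mu_t$. Also $\int s_-\,dx\le C\rho^{n-1}$. Passing to the limit along the chosen sequence gives (6.2). ∎

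*Proof of Theorem 2.2.* By differentiation of measures, a.e. $x\in S_\kappa$ satisfies $\mu(\mathrm B_r(x))=O(r^{n-1})$. We show that $\omega(x,r)=O(r)$ at every such point. The theorem then follows from Lemma 5.1.

Suppose instead that $r_k\to0$ and $\omega_k/r_k\to\infty$, where $\omega_k:=\omega(x,r_k)$.

*Step 1: choice of the truncation levels.* Put $\rho_k:=r_k(\omega_k/r_k)^{1/n}$. Then $\rho_k/r_k\to\infty$, $\rho_k\le\omega_k$ for large $k$, and $\rho_k^{n-1}=o(\omega_kr_k^{n-2})$. By (3.1) and (3.5),
$$\int_{I(x,r_k)}P(\{u>t\},\Omega_{\rho_k}(x))\,dt\le C\omega_k\rho_k^{n-1}.$$
We can thus choose $a_k$ in the lower third and $b_k$ in the upper third of $I(x,r_k)$, with $|\{u=b_k\}|=0$, such that
$$P(\{a_k<u<b_k\},\Omega_{\rho_k}(x))\le C\rho_k^{n-1}.\tag{6.3}$$
Since $\ell_k:=b_k-a_k\ge\omega_k/3$, Lemma 4.3 applies. Its calibrated limit $v$ is not constant, because $a_k,b_k\in I(x,r_k)$ implies that $\{v=0\}$ and $\{v=1\}$ both have measure at least $\delta$.

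*Step 2: passage to the limit in* (6.2). Fix $0<h\le R$. Choose a cut-off function $\psi$ which equals $1$ on $Z(h,R)$, has compact support $K$ in $\{|y'|<2R,\ |y_n|<2R\}$, and satisfies $|\nabla\psi|\le C/R$. Apply (6.2) to $u^{a_k,b_k}$, with height $2hr_k$, cut-off function $\psi((\cdot-x)/r_k)$ and radius $3Rr_k$.

All four terms in the square bracket are $o(\ell_kr_k^{n-2})$. Indeed, the first two are $O(r_k^{n-1})$, the third is $O(\ell_kr_k^{n-1})$ by (3.5), and the fourth is controlled by (6.3). Dividing by $\ell_kr_k^{n-2}$ and rescaling, we obtain
$$\int_{\Omega^k}\gamma_k\psi^2\,dq_k\le C\frac{h^2}{R^2}X_k+o(1),\qquad X_k:=\int_{\Omega^k\cap K}\gamma_k\,d|\mathrm Dv_k|.\tag{6.4}$$
Here $q_k:=q(x+r_k\cdot,\mathrm Dv_k)$ and $\gamma_k:=\big(1-d(x+r_k\cdot)/(2hr_k)\big)_+$.

Uniformly on $K$, we have $\gamma_k\to(1-y_n/(2h))_+$ and $e(x+r_k\cdot)\to e_n$. The convergence of measures in Lemma 4.3 excludes concentration on $\partial H$, and gives
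$$\limsup_{k\to\infty}X_k\le C|\mathrm Dv|(Z(2h,2R)).$$
By lower semicontinuity, the Cauchy–Schwarz inequality and (6.4),
$$\begin{aligned}\tfrac12|\mathrm D'v|(Z(h,R))&\le\liminf_{k\to\infty}\int_{\Omega^k}\gamma_k\psi\,d\big|(\mathrm Dv_k)^{\rm tan}\big|\\&\le\limsup_{k\to\infty}\Big(X_k\int_{\Omega^k}\gamma_k\psi^2\,dq_k\Big)^{1/2}\le C\frac hR|\mathrm Dv|(Z(2h,2R)).\end{aligned}$$
The constant is independent of $h$ and $R$. Lemma 4.2(c) now shows that $v$ is constant, which contradicts Step 1. ∎

## 7 Two constructions

**Lemma 7.1** (rough data)**.** *For every $\beta\in(0,1)$ there is $W\in\mathrm C^{0,\beta}(\partial\Omega)$ which is not Hölder continuous of any order $\alpha>\beta$ on any measurable set of positive $\mathscr H^{n-1}$-measure.*

*Proof.* Since $n\ge2$, there is $\rho_0>0$ such that every sphere of radius at most $\rho_0$ centered on $\partial\Omega$ meets $\partial\Omega$. Choose $b>1$ with $\sum_{i\ge1}(b^{-i\beta}+b^{-i(1-\beta)})\le\frac18$. Put $\rho_k:=\rho_0b^{-k}$, let $N_k\subset\partial\Omega$ be a maximal $\rho_k$-separated set, and define
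$$W:=\sum_{k\ge1}\rho_k^{\beta-1}\operatorname{dist}(\cdot,N_k).$$
On $\partial\Omega$, the $k$-th term takes values in $[0,\rho_k^\beta]$ and is $\rho_k^{\beta-1}$-Lipschitz. Hence $W\in\mathrm C^{0,\beta}(\partial\Omega)$.

Let $x$ be a density point of a measurable set $A\subset\partial\Omega$. Take $p\in N_k$ with $|p-x|<\rho_k$, and $\tilde p\in\partial\Omega$ with $|\tilde p-p|=\rho_k/2$. Then $\operatorname{dist}(\tilde p,N_k)=\rho_k/2$. For large $k$ there are points $y\in A\cap\mathrm B_{\rho_k/8}(p)$ and $\tilde y\in A\cap\mathrm B_{\rho_k/8}(\tilde p)$, and $|y-\tilde y|\le\rho_k$.

The values of the $k$-th term at $y$ and $\tilde y$ differ by at least $\rho_k^\beta/4$. By the choice of $b$, all other terms together contribute at most $\rho_k^\beta/8$. Thus $|W(y)-W(\tilde y)|\ge\rho_k^\beta/8$ for all large $k$, which proves the claim. ∎

**Example 7.2** (failure of Theorem 2.1 for $\alpha=1$)**.** Let $n=2$. Let $\chi$ be smooth, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For $x_2\ge0$ put
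$$u(x):=\sum_{k\ge1}k^{-1/2}2^{-k}\sin(2^kx_1)\,\chi(2^kx_2).$$
This function is continuous, and it is smooth for $x_2>0$. Uniformly in $x_1$, as $x_2\searrow0$,
$$|\nabla u|=O(|\log x_2|),\qquad\partial_2u\to0,\qquad x_2|\nabla^2u|\to0.$$
Define
$$p:=\frac{\nabla u}{\sqrt{1+|\nabla u|^2}},\qquad\sigma:=\big(\partial_2(x_2p_1),\,-\partial_1(x_2p_1)\big),\qquad b:=\sigma-p.$$
Then $\operatorname{div}\sigma=0$. Both $\sigma_2$ and $b=(x_2\partial_2p_1,\,-x_2\partial_1p_1-p_2)$ tend to $0$ uniformly as $x_2\searrow0$. So $b$ extends continuously by $0$ to $\{x_2=0\}$, and $|b|\le\frac12$ on a strip $\{0\le x_2\le h_0\}$.

Let $\Omega$ be a smooth bounded domain in this strip whose boundary contains $\Gamma:=(0,2\pi)\times\{0\}$. The integrand
$$f(x,z):=\sqrt{1+|z|^2}+b(x)\cdot z$$
satisfies the standing assumptions. We have $u\in\mathrm W^{1,1}(\Omega)$ and $\sigma=\nabla_zf(\cdot,\nabla u)$. By Theorem 1.1, $\sigma$ is a dual solution for $u_0:=u|_{\partial\Omega}$. Since $\sigma_\nu=0$ on $\Gamma$, this segment belongs to the slack set.

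On the other hand, for $h=2^{-j}$,
$$\frac{u(x_1+h,0)-u(x_1,0)}h=\sum_{k\le j}k^{-1/2}\cos(2^kx_1)+O(1).$$
By the central limit theorem of Salem & Zygmund [14], the last sum divided by $(\frac12\sum_{k\le j}k^{-1})^{1/2}$ converges in distribution on $(0,2\pi)$ to a standard Gaussian. Hence the absolute values of these difference quotients tend to $\infty$ in measure.

If $u(\cdot,0)$ were Lipschitz on a measurable set $A\subset(0,2\pi)$, the quotients would be uniformly bounded on $A\cap(A-h)$. The measure of this set tends to $\mathscr L^1(A)$, so $A$ must be null. Thus $u_0$ is not countably Lipschitz on $S(\sigma)$.
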